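# A Linear-Time Tree Kernel that Matches any Attractive Kernel up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression with a binary tree kernel is exact and takes linear time, but a tree is a crude model of dependence. How much is lost by using one? We answer this for *attractive* kernels: positive definite kernels on $N$ sites whose inverse has no positive entry off the diagonal. These include the regularized Laplacian kernel of every weighted graph. Our tree kernels have one weight per node and one scalar feature. We prove that on a $1-\varepsilon$ fraction of its sites, every attractive kernel is spectrally equivalent to a tree kernel, within a factor of $O(\varepsilon^{-2}\log^4N)$. From this we build a single tree kernel on all the sites that dominates the original. On every data set, the two Gram matrices have the same eigenvalues, up to a factor of $O(\log^5N)$ in size and $O(\log N)$ in index. This remains true when both kernels are multiplied by any finite-dimensional kernel. So linear-time regression attains the Bayes risk at the training inputs, up to a factor of $O(\log^6N)$. We assume nothing about dimension, degree, or where the data fall. The tree is built once, in polynomial time. We also show that a logarithmic loss is unavoidable, and that spectral equivalence on all the sites can cost a factor of order $\sqrt N$.

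**Keywords:** Gaussian processes, binary tree kernels, graph kernels, M-matrices, metric Ramsey theory

## 1 Introduction

A Gaussian process (GP) with a general kernel costs cubic time in the number of data points. Cohen et al. (2022) introduced a kernel that places the data on the leaves of a binary tree. Cohen and Osborne (n.d.) showed that regression with it takes linear time, even after it is multiplied by a finite-dimensional kernel. Both papers report good predictions. Neither proves that a tree can stand in for the kernel we would have used with unlimited time.

There is an obvious reason to doubt that it can. Any tree over a grid separates many pairs of neighbours near its root, and a general graph looks even less like a tree than a grid does.

We show that the doubt is misplaced for every attractive kernel, up to logarithmic factors. The core of the paper is a Ramsey-type theorem (Theorem 5). After discarding an $\varepsilon$ fraction of the $N$ sites, an attractive kernel $K$ satisfies
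$$K\preceq T\preceq O(\varepsilon^{-2}\log^4N)\,K$$
for a tree kernel $T$. The discarded sites act as buffers between the branches.

We then treat the discarded sites in the same way, and repeat. This yields one tree kernel on all the sites, chosen before any data are seen, whose Gram matrix has nearly the right spectrum on every data set (Theorem 8). Guarantees for likelihood, Bayes risk and minimax risk follow. They also hold for products with a finite-dimensional kernel, which is the setting of Cohen and Osborne.

Three restrictions should be stated now. Our weights depend on the node, and not only on its depth; Cohen and Osborne's algorithms already allow this. Building the tree takes polynomial time, and only the regression is linear. And the Euclidean Matérn 3/2 kernel in their experiments is not attractive in general, so it is not covered.

## 2 Preliminaries

Let $\mathcal X$ be a set of $N$ sites, and let $\ell=\log_2(2N)$. We identify a kernel on $\mathcal X$ with an $N\times N$ matrix. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The eigenvalues of a positive semi-definite matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, continued by zeros. For positive definite $K$, let $\|f\|_K^2=f^\top K^{-1}f$. If $K=\Phi\Phi^\top$, this is the least value of $|\beta|^2$ subject to $\Phi\beta=f$.

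An input sits at a site and may carry other covariates. A *design* $X$ is an $n$-tuple of inputs, with repeats allowed. If $\kappa$ is any positive semi-definite kernel on inputs, $K^\kappa$ denotes the pointwise product of $K$ and $\kappa$. Taking $\kappa\equiv1$ gives back $K$.

Given targets $y\in\mathbb R^n$ and noise variance $\lambda>0$, the posterior mean and covariance of the function at test inputs $X'$ are
$$K_{X'X}(K_{XX}+\lambda I)^{-1}y,\qquad K_{X'X'}-K_{X'X}(K_{XX}+\lambda I)^{-1}K_{XX'}.$$
With $s_k=s_k(K_{XX})$, the effective dimension and the information gain are
$$d_K=\sum_k\frac{s_k}{s_k+\lambda},\qquad \gamma_K=\frac12\sum_k\log\Big(1+\frac{s_k}{\lambda}\Big).$$
The negative log likelihood is
$$\mathrm{NLL}_K(y)=\tfrac12y^\top(K_{XX}+\lambda I)^{-1}y+\gamma_K+\tfrac n2\log(2\pi\lambda).\tag{1}$$

## 3 Attractive kernels

**Definition 1 (Attractive Kernel)** *A positive definite kernel $K$ is attractive if $(K^{-1})_{xy}\le0$ for all $x\ne y$.*

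Equivalently, all partial correlations are nonnegative. These are the totally positive Gaussian models of Karlin and Rinott (1983).

If $L$ is the Laplacian of any graph with nonnegative weights, the graph Matérn kernel $(aI+L)^{-\nu}$ of Borovitskiy et al. (2021) is attractive for $a>0$ and $0<\nu\le1$. To see this, write $aI+L$ as a multiple of $I-P$, with $P$ entrywise nonnegative and $\|P\|<1$. In the binomial series for $(I-P)^\nu$, every coefficient after the first is nonpositive.

Up to scaling, an attractive kernel is an electrical network. The entries of $K$ are nonnegative, so $u=K\mathbf 1$ is positive. The matrix $\operatorname{diag}(u)K^{-1}\operatorname{diag}(u)$ has nonpositive off-diagonal entries and positive row sums $u_x$. So after replacing $K$ by $\operatorname{diag}(u)^{-1}K\operatorname{diag}(u)^{-1}$, there is a connected network on $\mathcal X\cup\{o\}$, with conductances $\omega_{xy}\ge0$, whose energy
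$$\mathcal E(f)=\sum_{\{x,y\}}\omega_{xy}\,(f(x)-f(y))^2$$
equals $\|f\|_K^2$ whenever $f(o)=0$. The extra vertex $o$ is the *ground*. We need two standard facts (Lyons and Peres, 2016, Ch. 2).

**Elimination.** For each $U\subseteq\mathcal X$ there is a network on $U\cup\{o\}$ whose energy $\mathcal E_U(f)$ is the least energy of an extension of $f$ to $\mathcal X\cup\{o\}$. It equals $\|f\|^2_{K_{UU}}$ when $f(o)=0$. So $K_{UU}$ is attractive, and restricting a function to a smaller $U$ never increases its energy.

**Maximum principle.** Give the functions vanishing at $o$ the inner product $\mathcal E$. The representer of $f\mapsto f(x)-f(y)$ has squared norm $R(x,y)$, the effective resistance. Its values at any two vertices differ by at most $R(x,y)$.

## 4 What does it mean to match a kernel?

A cheap kernel $T$ should be able to express whatever $K$ expresses, and it should not need much more data to do so. The first requirement is that $K\preceq T$. The second concerns the eigenvalues of the Gram matrix.

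**Definition 2 (Matching)** *For an integer $m\ge1$ and a number $\alpha\ge1$, we say $T$ $(m,\alpha)$-matches $K$ if, for every kernel $\kappa$, every design $X$, and every $k$,*
$$K^\kappa_{XX}\preceq T^\kappa_{XX}\qquad\text{and}\qquad s_k(T^\kappa_{XX})\le\alpha\,s_{\lceil k/m\rce}(K^\kappa_{XX}).$$

Since this holds for all designs at once, it covers designs that are chosen adaptively. Here is what it buys.

**Proposition 3 (Consequences of Matching)** *Suppose $T$ $(m,\alpha)$-matches $K$. Fix any $\kappa$, $X$ and $\lambda$, and drop the superscript $\kappa$.*

1. *We have $d_T\le m\alpha\,d_K$ and $\gamma_T\le m\alpha\,\gamma_K$. For every $y$, $\mathrm{NLL}_T(y)\le\mathrm{NLL}_K(y)+m\alpha\,\gamma_K$.*
2. *Suppose the function is drawn from the GP with kernel $K$, and we predict using $T$. The covariance of our errors at any test inputs is at most the posterior covariance that we report. Our expected squared error, summed over $X$, is at most $m\alpha$ times that of the best predictor.*
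3. *Suppose the function lies in the ball of radius $b>0$ in the reproducing kernel Hilbert space of $K$. Let $r=\lceil\log_2 2n\rceil$. For a suitable $\tau\in(0,\infty]$, the estimator $\big(T_{XX}(T_{XX}+\tau I)^{-1}\big)^ry$ is minimax for squared error summed over $X$, up to a factor of $O(m+r\alpha)$.*

**Proof** Both $d$ and $\gamma$ have the form $\sum_k\varphi(s_k)$, with $\varphi$ concave, increasing, and zero at zero. Since $\varphi(\alpha s)\le\alpha\varphi(s)$, each grows by a factor of at most $m\alpha$. The first term of Equation 1 is no larger for $T$ than for $K$. This proves the first claim.

Our error is a fixed linear function of the function values and the noise, so its covariance is monotone in the prior covariance. Under the prior $T$, it equals the reported posterior covariance. On $X$, that has trace $\lambda d_T$, while the best predictor has total error $\lambda d_K$. This proves the second claim.

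For the third, write $s_j=s_j(K_{XX})$. The vector of function values ranges over the ellipsoid $\{K_{XX}^{1/2}v:|v|\le b\}$. This contains a $j$-dimensional ball of squared radius $b^2s_j$. By Assouad's lemma, the minimax risk is therefore $\gtrsim\min(j\lambda,b^2s_j)$ for each $j$ (Tsybakov, 2009, Ch. 2). Let $k$ be the largest index with $k\lambda\le b^2s_k$, or zero if there is none. Taking $j=k$ and $j=k+1$ shows that the minimax risk is $\gtrsim\rho:=k\lambda+b^2s_{k+1}$.

If $k=0$, then $\tau=\infty$ gives the zero estimator, whose risk is $\rho$. Otherwise take $\tau=\alpha s_{k+1}+\lambda/b^2$. At most $mk$ eigenvalues of $T_{XX}$ exceed $\tau$, so the variance is at most $\lambda(mk+n4^{-r})\le\lambda(mk+1)$. Since $K_{XX}\preceq T_{XX}$, the squared bias is at most
$$b^2\sup_{s\ge0}\,s\Big(1-\Big(\frac{s}{s+\tau}\Big)^r\Big)^2\le b^2r\tau .$$
The sum of the two is $\lesssim(m+r\alpha)\rho$. ■

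## 5 Related Work

Hierarchical kernels with linear-cost algebra have also been developed by Chen and Stein (2023). Schäfer et al. (2021) prove that Green's functions of elliptic operators can be factored accurately in near-linear time, in fixed dimension and for homogeneously placed points. On graphs, Zhang et al. (2025) give $O(N^{3/2})$-time inference, with entrywise guarantees for the kernel under a convergence condition. Cesa-Bianchi et al. (2013) replace a graph by a random spanning tree to predict binary labels, and Padilla et al. (2018) replace it by a chain for total variation denoising.

Tree kernels with positive features are themselves attractive when they are nonsingular; see Martínez et al. (1994) for the ultrametric case. Theorem 5 is an approximate converse.

Its closest relatives are the metric Ramsey theorems of Bartal et al. (2005) and Mendel and Naor (2007), which find large subsets of a metric space that are nearly ultrametric. We take from them the ideas of discarding points near boundaries and of repeating on what was discarded. Those theorems preserve distances, as do the random trees of Fakcharoenphol et al. (2004). Preserving distances is much weaker than what we need. On a three-dimensional grid, all effective resistances are comparable, so white noise gets them right, while the eigenvalues of the kernel span a polynomial range.

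Räcke's (2002) trees approximate cuts and flows rather than energies. Low-stretch spanning trees control the trace of a preconditioned Laplacian on the full vertex set (Spielman and Woo, 2009). Benjamini and Peres (1992) and Pemantle and Peres (1995) compare capacities in Euclidean space with capacities on trees. We know of no earlier result giving two-sided spectral equivalence to one tree on most of an arbitrary graph.

Our proof combines familiar tools. Splitting recursively and charging the smaller side is the argument of Kannan et al. (2004). Lemma 6 uses the level-set truncations of Maz'ya (2011), and buffered Cheeger inequalities of a related kind are proved by Makarychev et al. (2024). Lemma 7 is the almost-orthogonality argument of multilevel methods (Xu, 1992).

## 6 Tree Kernels

**Definition 4 (Tree Kernel)** *Place the sites on the leaves of a binary tree, one site per leaf. Given node weights $w_v\ge0$ and a feature $g:\mathcal X\to\mathbb R$, let*
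$$T(x,y)=g(x)g(y)\sum_{v\text{ above both }x\text{ and }y}w_v,$$
*where a leaf counts as being above itself.*

This is a one-dimensional dot binary tree kernel in which the weight may vary among the nodes of a level. A direct sum of tree kernels is a tree kernel, since we can join the roots using nodes of weight zero. So is $\sum_cw_c\mathbf 1_c\mathbf 1_c^\top$, for nonnegative weights and any family of sets that are pairwise nested or disjoint.

Suppose $\kappa$ is the dot product of $z$-dimensional features. Then $T^\kappa_{XX}$ is a tree matrix in the sense of Cohen and Osborne (n.d., Definition 5). The rows of $V$ are the features multiplied by $g$, every $B$ is the identity, and $A_v=w_vI$. Removing unoccupied branches and merging chains takes $O(N+n)$ time and leaves fewer than $2n$ nodes. Their algorithms then give the exact likelihood, posterior means and posterior variances in $O(N+nz^3)$ time, where $n$ includes the test inputs.

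## 7 Most of an Attractive Kernel is a Tree Kernel

**Theorem 5 (Spectral Ramsey Theorem)** *Let $K$ be an attractive kernel on $N$ sites, and let $0<\varepsilon<1$. There are a set $Y$ of at least $(1-\varepsilon)N$ sites and a tree kernel $T$ on $Y$ such that*
$$K_{YY}\preceq T\preceq D\,K_{YY},\qquad D\lesssim\varepsilon^{-2}\ell^4 .$$

The scaling in Section 3 can be absorbed into $g$, so we assume that $K$ comes from a network.

Our construction maintains a set $U$ of surviving sites and a partition of $U\cup\{o\}$ into *cells*. The cell containing $o$ is the *ground cell*. For a cell $c$, let $\bar f_c$ be the average of $f$ over $c$, except that $\bar f_c=f(o)$ for the ground cell. Let
$$\operatorname{Var}_c(f)=\sum_{x\in c}(f(x)-\bar f_c)^2,\qquad \operatorname{cut}_U(c)=\mathcal E_U(\mathbf 1_c).$$
Let $\mathcal E_{U,c}$ be the part of $\mathcal E_U$ that comes from edges with both ends in $c$. We call $c$ *$t$-tight* if
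$$\operatorname{Var}_c(f)\le t\,\mathcal E_{U,c}(f)\quad\text{for all }f.$$
Singletons are always tight.

The proof of Theorem 5 rests on two lemmas. The first splits a cell that is not tight. An ordinary Cheeger cut would lose a square root, and we avoid that loss by sacrificing a thin buffer.

**Lemma 6 (Buffered Split)** *Let $0<\eta\le1$, and suppose $c$ is not $t$-tight. Then there are a partition $c=A\cup W\cup B$, with $A$ and $B$ nonempty, and a function $\psi:c\to[0,1]$, equal to $1$ on $A$ and $0$ on $B$, such that*
$$|W|\le\eta|A|,\qquad \mathcal E_{U,c}(\psi)\le\frac{144\,|A|}{\eta t}.$$
*If $c$ is the ground cell, then $o\in B$. Otherwise, $|A|\le|c|/2$.*

**Proof** Abbreviate $\mathcal E_{U,c}$ as $\mathcal F$, and let $f$ violate tightness. We first find $h\ge0$ with
$$S:=\sum_{x\in c}h(x)^2>t\,\mathcal F(h).$$
For the ground cell, take $h=|f-f(o)|$. For any other cell, subtract a median from $f$. Then $\operatorname{Var}_c(f)\le\sum f_+^2+\sum f_-^2$ and $\mathcal F(f)\ge\mathcal F(f_+)+\mathcal F(f_-)$. So one of $f_+$ and $f_-$ serves as $h$, and it is supported on at most half of $c$.

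Let $\delta=\eta/12$. For $i\in\mathbb Z$, let $a_i=(1+\delta)^i$, let $n_i=|\{h\ge a_i\}|$, and let $\psi_i$ be $(h-a_i)/(\delta a_i)$ clipped to $[0,1]$. Across any edge, the increments of the functions $\delta a_i\psi_i$ share a sign and add up to the increment of $h$. Therefore,
$$\sum_ia_i^2\,\mathcal F(\psi_i)\le\frac{\mathcal F(h)}{\delta^2}<\frac{144\,S}{\eta^2t}.\tag{2}$$

Summing a geometric series gives
$$\sum_{i:\,a_i\le h(x)}a_i^2\ge\frac{h(x)^2}{(1+\delta)^2-1}\ge\frac{h(x)^2}{3\delta},$$
so $\sum_ia_i^2n_i\ge4S/\eta$.

Call $i$ *good* if $n_i\le(1+\eta)n_{i+1}$. Every other $i$ has $n_i\le(2/\eta)(n_i-n_{i+1})$. Since $\sum_ia_i^2(n_i-n_{i+1})\le S$, those indices contribute at most $2S/\eta$. Thus,
$$\sum_{i\text{ good}}a_i^2n_i\ge\frac{2S}{\eta}.\tag{3}$$

By Equations 2 and 3, some good $i$ has $n_i>0$ and $\mathcal F(\psi_i)\le72\,n_i/(\eta t)$. Take
$$A=\{h\ge a_{i+1}\},\qquad W=\{a_i\le h<a_{i+1}\},\qquad B=\{h<a_i\},\qquad\psi=\psi_i.$$
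Goodness gives $|W|\le\eta|A|$ and $n_i\le2|A|$. The remaining claims hold because $B$ contains every zero of $h$. ■

The construction may pass through very many scales. The second lemma lets us pay for only $O(\ell)$ of them.

**Lemma 7 (Combining Levels)** *Let finitely many vectors $v_c$ in a Hilbert space be sorted into levels indexed by integers, with at most $N$ in each level. Suppose that*

- *within each level, $\|\sum_c\beta_cv_c\|^2\le\theta\sum_c\beta_c^2$ for all $\beta$, and*
- *if $c$ and $c'$ are in levels $j<j'$, then $|\langle v_c,v_{c'}\rangle|\le\theta N2^{-(j'-j)/2}$.*

*Then $\|\sum_c\beta_cv_c\|^2\lesssim\theta\ell\sum_c\beta_c^2$, with the sums taken over all levels.*

**Proof** Divide the Gram matrix into blocks by level. By the first assumption and Cauchy–Schwarz, each block has norm at most $\theta$. By the second, block $(j,j')$ has norm at most $\theta N^22^{-|j-j'|/2}$. So the block norms in any block row sum to at most
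$$\theta\sum_{i\in\mathbb Z}\min\big(1,N^22^{-|i|/2}\big)\lesssim\theta\ell.$$
This bounds the norm of the Gram matrix. ■

The construction is Algorithm 1. A discarded site is eliminated from the network, so current still flows through it, but we no longer prescribe its value.

**Algorithm 1** Split and Discard.

```
Require: a network on 𝒳 ∪ {o} with kernel K;  0 < ε < 1
 1: η ← ε/(2ℓ);   Λ ← 2304 ℓ²/ε²;   t_0 ← trace(K)
 2: U ← 𝒳;   C ← {𝒳 ∪ {o}};   (U_0, C_0) ← (U, C)
 3: for j = 1, 2, ..., until all cells are singletons, do
 4:     t_j ← t_{j-1}/2
 5:     while some c ∈ C is not t_j-tight in the network on U ∪ {o} do
 6:         split c into A, W, B                         ▷ Lemma 6
 7:         replace c by A and B;   U ← U \ W            ▷ discard the buffer
 8:     (U_j, C_j) ← (U, C)
 9:     mark each non-ground c ∈ C_j with cut_{U_j}(c) > Λ|c|/t_j as leaky
10: return Y ← the sites of U that lie in no leaky cell of any phase
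```

**Proof** [Proof of Theorem 5] Each split adds a cell, so there are at most $N$ splits. A cell with two or more vertices is not $t$-tight for $t<1/(2\|K^{-1}\|)$, as the indicator of one of its sites shows. So the algorithm stops after some phase $J$. For $0\le j\le J$, every cell of the partition $\mathcal C_j$ is $t_j$-tight in the network on $U_j\cup\{o\}$. For $j=0$, this holds because $t_0\ge\|K\|$.

*Few sites are lost.* Let $\sigma_j$ be the sum of $|A|$ over the splits of phase $j$. A site leaves the ground cell at most once. After that, its cell at least halves whenever the site falls in $A$. Therefore $\sum_j\sigma_j\le N\ell$, and the buffers contain at most $\eta N\ell=\varepsilon N/2$ sites in all.

Now consider how one split changes the sum of the cuts of all cells, including the ground cell. Eliminating $W$ cannot increase the cut of any other cell. The functions $\psi\mathbf 1_c$ and $(1-\psi)\mathbf 1_c$ on $U\cup\{o\}$ restrict to $\mathbf 1_A$ and $\mathbf 1_B$, so
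$$\operatorname{cut}_{U\setminus W}(A)+\operatorname{cut}_{U\setminus W}(B)\le\mathcal E_U(\psi\mathbf 1_c)+\mathcal E_U((1-\psi)\mathbf 1_c)\le\operatorname{cut}_U(c)+2\,\mathcal E_{U,c}(\psi).$$
The last step uses $\psi^2+(1-\psi)^2\le1$ on the edges leaving $c$.

The sum of the cuts starts at zero. So its value $\Gamma_j$ after phase $j$ is at most $(288/\eta)\sum_{i\le j}\sigma_i/t_i$. Since the $t_j$ halve,
$$\sum_jt_j\Gamma_j\le\frac{576}{\eta}\sum_i\sigma_i\le\frac{576\,N\ell}{\eta}.$$
The leaky cells of phase $j$ contain at most $t_j\Gamma_j/\Lambda$ sites. Over all phases, this comes to at most $576N\ell/(\eta\Lambda)=\varepsilon N/2$. Hence $|Y|\ge(1-\varepsilon)N$.

*The kernel.* For $1\le j\le J$ and each non-ground cell $c\in\mathcal C_j$ that meets $Y$, let
$$v_c=\sqrt{t_j/|c|}\;\mathbf 1_{c\cap Y}.$$
A set that is a cell in several phases is counted once for each. Let $\Phi$ have these columns, and let $T_0=\Phi\Phi^\top$. The cells are pairwise nested or disjoint, so $T_0$ is a tree kernel on $Y$. It is nonsingular, because the last phase supplies every singleton.

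*The kernel is not too large.* We apply Lemma 7 to the vectors $v_c$, with the inner product $\mathcal E_Y$. A cell that meets $Y$ is not leaky, and $Y\subseteq U_j$, so
$$\operatorname{cut}_Y(c\cap Y)\le\operatorname{cut}_{U_j}(c)\le\Lambda|c|/t_j.$$
The cells of one phase are disjoint, so an edge touches at most two of them. Within a phase, therefore,
$$\mathcal E_Y\Big(\sum_c\beta_cv_c\Big)\le2\sum_c\beta_c^2\,\frac{t_j}{|c|}\operatorname{cut}_Y(c\cap Y)\le2\Lambda\sum_c\beta_c^2 .$$
Next, let $c\in\mathcal C_j$ and $c'\in\mathcal C_{j'}$, with $j<j'$. Only edges leaving $c\cap Y$ contribute to the inner product of the two indicators, and each contributes at most its conductance in absolute value. So
$$|\mathcal E_Y(v_c,v_{c'})|\le\sqrt{\frac{t_jt_{j'}}{|c||c'|}}\cdot\frac{\Lambda|c|}{t_j}\le\Lambda\sqrt N\,2^{-(j'-j)/2}.$$
Lemma 7 gives $\|\Phi^\top K_{YY}^{-1}\Phi\|\lesssim\Lambda\ell$. That is, for an absolute constant $C_1$,
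$$T_0\preceq C_1\Lambda\ell\,K_{YY}.\tag{4}$$

*The kernel is not too small.* Let $f$ be a function on $\mathcal X\cup\{o\}$ with $f(o)=0$. For each column $c\in\mathcal C_j$ of $\Phi$, let $\hat c$ be the cell of $\mathcal C_{j-1}$ that contains $c$, and let
$$\beta_c(f)=\sqrt{|c|/t_j}\;\big(\bar f_c-\bar f_{\hat c}\big).$$
The cells containing a site $x\in Y$ start at the ground cell, where the mean is $0$, and end at $\{x\}$. The differences telescope, so $f|_Y=\Phi\beta(f)$. It remains to bound $|\beta(f)|^2$.

Let $u_c$ be the representer of the functional $\beta_c$ in the inner product $\mathcal E$. By Jensen's inequality and tightness,
$$\sum_{c\in\mathcal C_j}\beta_c(f)^2\le\frac1{t_j}\sum_{\hat c\in\mathcal C_{j-1}}\operatorname{Var}_{\hat c}(f)\le2\,\mathcal E_{U_{j-1}}(f)\le2\,\mathcal E(f).$$
So the Gram matrix of the $u_c$ from one phase has norm at most $2$.

Tightness also gives, for $x,y\in\hat c$,
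$$(f(x)-f(y))^2\le2\operatorname{Var}_{\hat c}(f)\le4t_j\,\mathcal E(f),$$
which says that $R(x,y)\le4t_j$. The functional $\bar f_c-\bar f_{\hat c}$ is an average of differences $f(x)-f(y)$ over such pairs. By the maximum principle, any two values of its representer differ by at most $4t_j$.

Now let $c\in\mathcal C_j$ and $c'\in\mathcal C_{j'}$, with $j<j'$. Applying that bound to $c'$,
$$|\mathcal E(u_c,u_{c'})|=|\beta_c(u_{c'})|\le\sqrt{\frac{|c||c'|}{t_jt_{j'}}}\cdot4t_{j'}\le4N\,2^{-(j'-j)/2}.$$
By Lemma 7, the Gram matrix of all the $u_c$ has norm $\lesssim\ell$. Equivalently, $|\beta(f)|^2\lesssim\ell\,\mathcal E(f)$.

Taking $f$ to be the least-energy extension of its values on $Y$, we get $\|f\|_{T_0}^2\lesssim\ell\,\|f\|_{K_{YY}}^2$ for every function on $Y$. That is, for an absolute constant $C_2$,
$$K_{YY}\preceq C_2\ell\,T_0.\tag{5}$$
Set $T=C_2\ell\,T_0$. By Equations 4 and 5, the theorem holds with $D=C_1C_2\Lambda\ell^2$. ■

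Algorithm 1 is deterministic, and it can be run with a number of arithmetic operations polynomial in $N$ and the logarithm of the condition number of $K$. The first paragraph of the proof bounds the numbers of splits and phases. Symmetric Gaussian elimination either certifies tightness or produces a violating $f$. In Lemma 6, the sets $A$ and $B$ are the top and bottom of the ordering by $h$. So we can try all $O(N^2)$ such pairs, finding the best $\psi$ for each from a linear system.

## 8 One Tree for Every Data Set

We now put the discarded sites back.

**Theorem 8 (Universal Tree Kernel)** *Every attractive kernel $K$ on $N$ sites is $(m,\alpha)$-matched by a tree kernel $T$, with $m\le\ell$ and $\alpha\lesssim\ell^5$.*

**Proof** Apply Theorem 5 with $\varepsilon=1/2$. The kernel on the discarded sites is still attractive, so we can apply the theorem to it, and so on. This partitions $\mathcal X$ into $m\le\ell$ sets $Y_i$, with tree kernels $T_i$ satisfying
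$$K_{Y_iY_i}\preceq T_i\preceq D\,K_{Y_iY_i},\qquad D\lesssim\ell^4.$$
Let $T=m\bigoplus_iT_i$, which is a tree kernel. Let $K'=\bigoplus_iK_{Y_iY_i}$. By Cauchy–Schwarz, $K\preceq mK'$, so
$$K\preceq T\preceq mD\,K'.\tag{6}$$

These inequalities survive passing to a design. By the Schur product theorem, they also survive multiplication by $\kappa$. So $K^\kappa_{XX}\preceq T^\kappa_{XX}\preceq mD\,(K')^\kappa_{XX}$.

The matrix $(K')^\kappa_{XX}$ is a direct sum of at most $m$ principal submatrices of $K^\kappa_{XX}$. Let $s=s_{\lceil k/m\rceil}(K^\kappa_{XX})$. By interlacing, each submatrix has at most $\lceil k/m\rceil-1$ eigenvalues above $s$. Their direct sum then has fewer than $k$ eigenvalues above $s$. Hence $s_k(T^\kappa_{XX})\le mD\,s$. ■

Combining this with Proposition 3 and Section 6 answers our opening question.

**Corollary 9 (Linear-Time Regression)** *For every attractive kernel $K$ there is one tree kernel $T$ with the following properties, for every $z$-dimensional kernel $\kappa$, every design, and every noise variance. Exact regression with $T^\kappa$ takes $O(N+nz^3)$ time. On every target vector, its negative log likelihood exceeds that of $K^\kappa$ by at most $O(\ell^6)\,\gamma_{K^\kappa}$. Under the prior $K^\kappa$, it never understates its expected squared error, and its risk at the training inputs is within a factor of $O(\ell^6)$ of the Bayes risk.*

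The negative log likelihood is also the cumulative log loss from predicting each target given the earlier ones. So the likelihood bound is a guarantee about sequential prediction. We do not claim a competitive error at each individual test input.

There is also a consequence for networks. Suppose $K$ already comes from a network, so that no scaling is needed and $g\equiv1$. Since $K$ has nonnegative entries, Equation 6 gives
$$\pi^\top K\pi\le\pi^\top T\pi\le mD\,\pi^\top K\pi$$
for every probability vector $\pi$. The capacity of a set of sites is the reciprocal of the least value of $\pi^\top K\pi$ over $\pi$ supported on it. So every finite grounded network has one tree that reproduces the capacities of all sets of sites within a factor of $O(\ell^5)$.

## 9 Lower Bounds

Can we dispense with the logarithms, the discarding, or the attractiveness? We show that we cannot dispense with any of them. For the first two, let $N=p^2$, let $L$ be the Laplacian of the grid $\{1,\dots,p\}^2$, and let
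$$K=(L+p^{-2}I)^{-1},$$
with $p$ sufficiently large. The eigenvalues of $L$ are at least $4(i^2+j^2)/p^2$, for $0\le i,j<p$. So $\operatorname{tr}K\lesssim N\log N$.

**Proposition 10 (Logarithmic Loss)** *If $Y$ contains at least half of the grid, and $T$ is a tree kernel on $Y$ with $K_{YY}\preceq T$, then $\operatorname{tr}T\gtrsim N\log^2N$. So for this kernel, $D\gtrsim\log N$ in Theorem 5 when $\varepsilon\le1/2$, and $m\alpha\gtrsim\log N$ in Theorem 8.*

The idea is the logarithmic divergence of branched transport at its critical exponent (see Bernot et al., 2009).

**Proof** Let $F(x)=(x_1,x_2,p)\in\mathbb R^3$. Each coordinate of $F$ has squared $K$-norm $\lesssim p^2$, so its restriction to $Y$ has squared $T$-norm $\lesssim p^2$. Hence there are vectors $\Delta_v\in\mathbb R^3$, zero where $w_v=0$, such that
$$F(x)=g(x)\sum_{v\text{ above }x}\Delta_v,\qquad\sum_v\frac{|\Delta_v|^2}{w_v}\lesssim p^2 .$$

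Regard each node $v$ as a segment of length $w_v$ hanging from its parent, and write $dw$ for length. Let $\zeta$ map this tree into $\mathbb R^3$, sending the top of the root to $0$ and moving linearly by $\Delta_v$ along segment $v$. Then leaf $x$ is sent to $F(x)/g(x)$.

Introduce a second length, $ds=|d\zeta|/|\zeta|$. The upward path from a leaf ends at the origin, so it has infinite $s$-length. Let $P_x$ be its initial piece of $s$-length $1$. On $P_x$ we have $|\zeta|\ge p/(e|g(x)|)$. Let $\chi$ count the pieces $P_x$ that contain a given point. By Cauchy–Schwarz,
$$\Big(\int\sqrt\chi\,ds\Big)^2\le\sum_v\frac{|\Delta_v|^2}{w_v}\cdot\int\frac{\chi\,dw}{|\zeta|^2}\lesssim\sum_{x\in Y}g(x)^2\sum_{v\text{ above }x}w_v=\operatorname{tr}T.$$

Along a path, the direction of $\zeta$ turns by at most the $s$-length. The lines through $F(x)$ and $F(y)$ meet at an angle $\gtrsim|x-y|/p$. So for $1\le\delta\le p$, any point lies within the first $\delta/p$ of at most $C\delta^2$ of the pieces. Therefore,
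$$\int\min(\chi,C\delta^2)\,ds\ge|Y|\,\delta/p .$$
Divide by $\delta$, and sum over the powers of two up to $p$. Since $\sum_\delta\min(\chi,C\delta^2)/\delta\lesssim\sqrt\chi$, we get $\int\sqrt\chi\,ds\gtrsim p\log p$. This proves the trace bound.

The remaining claims follow because $\operatorname{tr}T\le D\operatorname{tr}K$ in Theorem 5, and $\operatorname{tr}T\le m\alpha\operatorname{tr}K$ in Theorem 8. ■

**Proposition 11 (Discarding is Necessary)** *If $T$ is a tree kernel on the whole grid, and $K\preceq T\preceq DK$, then $D\gtrsim\sqrt N$.*

**Proof** Some node has a set $A$ of between $N/3$ and $2N/3$ sites below it. The block of $T$ between $A$ and its complement has rank at most one. By block inversion, so does that block of $T^{-1}$. So for every $f$ satisfying one linear constraint, $f\mathbf 1_A$ and $f\mathbf 1_{A^c}$ are orthogonal in the $T$-norm. For such $f$,
$$\|f\mathbf 1_A\|_K^2\le D\|f\mathbf 1_A\|_T^2\le D\|f\|_T^2\le D\|f\|_K^2 .$$

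Call a row or column of the grid *mixed* if it meets both $A$ and its complement. At least $p/3$ rows or $p/3$ columns are mixed. Otherwise, all unmixed rows and columns would lie on the same side, and the other side would have fewer than $N/9$ sites. Say that $p/3$ lines of constant $x_1$ are mixed.

Choose $f(x)=a+a'x_1/p$, with $a^2+a'^2=1$, to satisfy the constraint. Then $\|f\|_K^2\lesssim1$. On all but $p/6$ of the lines of constant $x_1$, we have $|f|\gtrsim1$. Each mixed line contains an edge leaving $A$, so $\|f\mathbf 1_A\|_K^2\gtrsim p$. ■

**Proposition 12 (Some Hypothesis is Necessary)** *Let $K$ be the dot product kernel on $N$ nonzero, pairwise non-parallel vectors in the plane. No tree kernel $(m,\alpha)$-matches $K$ with $m<N/2$, whatever the value of $\alpha$.*

**Proof** Suppose $K\preceq T$, and ignore the nodes of weight zero. Write $T=\Phi\Phi^\top$ with one column per node. Up to scaling of rows and columns, each row of $\Phi$ is the indicator of a path from a root. Every null vector of $T$ is a null vector of $K$, so no row is zero and no two rows are proportional. The paths are then nonempty and distinct, which makes their indicators linearly independent. So $s_N(T)>0$, while $s_{\lceil N/m\rceil}(K)\le s_3(K)=0$. ■

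That kernel is finite-dimensional, so it belongs in the factor $\kappa$, where it is handled exactly. Both halves of the dot binary tree kernel are therefore needed.

## 10 Conclusion

Every attractive kernel is a tree kernel on most of its sites, up to a polylogarithmic factor. As a result, one tree can replace it on all data sets, alone or multiplied by a finite-dimensional kernel, with a polylogarithmic statistical loss and exact linear-time inference.

Our constants are large, and we have run no experiments. Two questions remain open. The best distortion in Theorem 5, for fixed $\varepsilon\le1/2$, lies between $\log N$ and $\log^4N$, and we do not know where. We also do not know whether the tree can be built in nearly linear time when $K^{-1}$ is sparse.

## References

Yair Bartal, Nathan Linial, Manor Mendel, and Assaf Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 162(2), 2005.

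Itai Benjamini and Yuval Peres. Random walks on a tree and capacity in the interval. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 28(4), 1992.

Marc Bernot, Vicent Caselles, and Jean-Michel Morel. *Optimal Transportation Networks*. Springer, 2009.

Viacheslav Borovitskiy, Iskander Azangulov, Alexander Terenin, Peter Mostowsky, Marc Deisenroth, and Nicolas Durrande. Matérn Gaussian processes on graphs. In *Artificial Intelligence and Statistics*, 2021.

Nicolò Cesa-Bianchi, Claudio Gentile, Fabio Vitale, and Giovanni Zappella. Random spanning trees and the prediction of weighted graphs. *Journal of Machine Learning Research*, 14, 2013.

Jie Chen and Michael L. Stein. Linear-cost covariance functions for Gaussian random fields. *Journal of the American Statistical Association*, 118, 2023.

Michael K. Cohen and Michael A. Osborne. A linear-time, infinite-dimensional extension of any finite-dimensional kernel. Manuscript, n.d.

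Michael K. Cohen, Samuel Daulton, and Michael A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. In *Advances in Neural Information Processing Systems*, 35, 2022.

Jittat Fakcharoenphol, Satish Rao, and Kunal Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

Ravi Kannan, Santosh Vempala, and Adrian Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 51(3), 2004.

Samuel Karlin and Yosef Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53, 1983.

Russell Lyons and Yuval Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

Konstantin Makarychev, Yury Makarychev, Liren Shan, and Aravindan Vijayaraghavan. Higher-order Cheeger inequality for partitioning with buffers. In *ACM-SIAM Symposium on Discrete Algorithms*, 2024.

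Servet Martínez, Gérard Michon, and Jaime San Martín. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 15(1), 1994.

Vladimir Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

Manor Mendel and Assaf Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9(2), 2007.

Oscar Hernan Madrid Padilla, James Sharpnack, James G. Scott, and Ryan J. Tibshirani. The DFS fused lasso: Linear-time denoising over general graphs. *Journal of Machine Learning Research*, 18, 2018.

Robin Pemantle and Yuval Peres. Galton–Watson trees with the same mean have the same polar sets. *Annals of Probability*, 23(3), 1995.

Harald Räcke. Minimizing congestion in general networks. In *IEEE Symposium on Foundations of Computer Science*, 2002.

Florian Schäfer, T. J. Sullivan, and Houman Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, 19(2), 2021.

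Daniel A. Spielman and Jaeoh Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Jinchao Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34(4), 1992.

Matthew Zhang, Jihao Andreas Lin, Krzysztof Choromanski, Adrian Weller, Richard E. Turner, and Isaac Reid. Graph random features for scalable Gaussian processes. arXiv:2509.03691, 2025.
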